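# On the Limits of the Method of Weighting for Least-Squares Problems with Several Priority Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Loan showed that one weighted QR factorization and a correction iteration solve a least-squares problem with two priority levels. Convergence is rapid once the weight μ exceeds the condition number κ. We determine how far this extends to $L\ge3$ levels. We consider deterministic methods, in exact arithmetic and unrestricted dimension, that reach the matrix only through products and weighted solves, with one weight per level and weight ratio at most μ. For $\kappa\ge\sqrt{L+1}$ and any allowed number of factorizations, we find the best worst-case convergence factor to within a factor $650L$. Up to constants depending on $L$, rapid convergence with one factorization requires a weight of order $\kappa^{L-1}$, and no number of factorizations lowers this below $\kappa^2$. For $\kappa\le\mu\le\kappa^2$ and fixed $L$, the optimal cost with unlimited factorizations is of order $\kappa^2/\mu$ steps per digit.

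## 1. Introduction

Suppose that $L$ systems $A_\ell x\approx b_\ell$, with $x\in R^n$, are listed in decreasing order of importance. The lexicographic least-squares problem is defined by

$$S_0=R^n,\qquad S_\ell=\operatorname*{argmin}_{x\in S_{\ell-1}}\|A_\ell x-b_\ell\|\qquad(\ell=1,\dots,L).\tag{1.1}$$

All norms are 2-norms. Let $A_{[\ell]}$ be the matrix formed by stacking $A_1,\dots,A_\ell$. Put $A=A_{[L]}$ and let $b$ be the stacked right-hand side. We assume that

$$\operatorname{rank}A=n,\quad \|A\|\le1,\quad\|b\|\le1,\quad\text{no }A_{[\ell]}\text{ has a singular value in }(0,1/\kappa).\tag{1.2}$$

Then $S_L$ consists of one point, $x_{LEX}$. Such problems arise in robot control [5] and, as layered least-squares problems, in interior point methods [13].

The case $L=2$ is the equality-constrained problem, with constraints that may be incompatible. Van Loan [12, §4] multiplies the first block by a weight μ, factors the resulting matrix once, and reuses the factors to improve the weighted solution. Under (1.2) his convergence factor is at most $\kappa^2/(\kappa^2+\mu^2)$. This matters because rounding errors limit μ when pivoting is unavailable. Barlow [1] analyzed the iteration in floating point. Barlow and Vemulapati [2] showed that two iterations can suffice on moderately conditioned problems.

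We ask what a limited weight can accomplish when $L\ge3$. A *method* is a deterministic procedure that is given $b$, κ, μ and the dimensions, takes $k$ steps, and outputs a vector $x$. In each step it selects vectors $g,f_1,\dots,f_L$ and receives $y$ and $Ay$, where either

$$y=\Big(\sum_\ell w_\ell^2A_\ell^TA_\ell\Big)^{-1}\Big(g+\sum_\ell w_\ell^2A_\ell^Tf_\ell\Big)\qquad\text{or}\qquad y=g+\sum_\ell A_\ell^Tf_\ell .\tag{1.3}$$

We call these steps *solves* and *products*. In a solve the method also selects positive weights with $\max w_\ell/\min w_\ell\le\mu$. Every choice may depend on all earlier answers, and other computation is free. At most ν distinct weight vectors may be used, so ν counts QR factorizations. Let $E_k$ be the infimum, over all methods, of the worst error $\|x-x_{LEX}\|$ on problems of any dimension that satisfy (1.2).

Define

$$\Gamma_q=\frac{2\ln\mu}{q+1}-2\ln\kappa,\qquad \Gamma=\max\Big(\frac1{\Gamma_{q_1}}+\dots+\frac1{\Gamma_{q_d}}\Big)^{-1}.\tag{1.4}$$

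The maximum is over all partitions $q_1+\dots+q_d=L-2$ into $d\le\nu$ positive integers with every $\Gamma_{q_i}>0$. If there is no such partition, $\Gamma=0$. Our main result is that, for $L\ge3$ and $\kappa\ge\sqrt{L+1}$,

$$\frac1{10}\Big(\frac{e^{-\Gamma}}{13L}\Big)^k\ \le\ E_k\ \le\ C\mu\,\big(50\,e^{-\Gamma}\big)^k,\tag{1.5}$$

where $C$ depends only on $L$ and κ. For one factorization, $e^{-\Gamma}=\min(1,\kappa^2\mu^{-2/(L-1)})$. In general, $\Gamma>0$ exactly when $\mu>\kappa^{1+\lceil(L-2)/\nu\rceil}$. We also prove that every method is slow well below this threshold.

Several earlier results are related. Bobrovnikova and Vavasis [3] give a Krylov method for layered weights. Lower bounds for linear systems accessed through products go back to Nemirovsky [7], whose device of hiding a problem behind adaptively chosen rotations we use. Such bounds now cover randomized methods [4]. Exact bounds for proximal steps on a single objective appear in [6]. The closest lower bounds are those of Scaman et al. [11] and Salim et al. [10]. They show that, for methods using gradients and products, the costs due to the conditioning of an objective and of its constraints multiply. That effect suggested our test problems. We know of no earlier lower bound for weighted solves with three or more levels.

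In §2 we study the weighted solution as a function of the weight. The algorithms that give the upper bounds are in §3. Difficult problems are constructed in §4 and used in §5 to obtain the lower bounds. An example and some remarks follow in §6.

## 2. Analysis of $x_{LEX}$ and the Weighted Solution

For complex $t$, let $x(t)$ be the rational function defined by

$$\sum_{\ell=1}^Lt^{\ell-1}A_\ell^T\big(A_\ell x(t)-b_\ell\big)=0 .\tag{2.1}$$

For $t>0$ this is the weighted solution with $w_\ell^2=t^{\ell-1}$. Three or more blocks cannot in general be diagonalized together, so we use a block triangular form in place of the generalized singular value decomposition.

**Theorem 2.1**

If $A$ satisfies (1.2) and $b$ is arbitrary, then $x(t)$ is analytic on $|t|\le1/(25\kappa^2)$ and $x(0)=x_{LEX}$. On this disc, $\|x(t)\|\le(5\kappa)^L\|b\|$.

**Proof**

Let $N_j$ be the null space of $A_{[j]}$, with $N_0=R^n$. Choose an orthogonal $V=[V_1,\dots,V_L]$ such that the columns of $V_j$ span $N_{j-1}\cap N_j^\perp$. Some of these blocks may be empty. Put $A_{\ell j}=A_\ell V_j$. Then $A_{\ell j}=0$ for $j>\ell$, and

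$$\|A_{jj}u\|=\|A_{[j]}V_ju\|\ge\|u\|/\kappa .$$

Multiplying (2.1) by $t^{1-j}V_j^T$ gives

$$\sum_{\ell\ge j}t^{\ell-j}A_{\ell j}^T(A_\ell x-b_\ell)=0\qquad(j=1,\dots,L).$$

At $t=0$ these are the optimality conditions for (1.1). They form a block triangular system in $V^Tx$ with nonsingular diagonal blocks $A_{jj}^TA_{jj}$. Hence $x(t)$ is analytic at $0$, with value $x_{LEX}$.

Now let $t=s^2$ with $0<|s|\le1/(5\kappa)$. Let $K(s)$ be the block lower triangular matrix with blocks $s^{\ell-j}A_{\ell j}$. Each block subdiagonal of $AV$ has norm at most 1, so

$$\|K(s)-K(0)\|\le\frac{|s|}{1-|s|}\le\frac1{4\kappa}.$$

If $K(0)=QR$ is a thin QR factorization, then $\|R^{-1}\|\le\kappa$ and $K=K(s)=(Q+F)R$ with $\|F\|\le1/4$. Thus $(Q+F)^T(Q+F)$ is within $9/16$ of the identity, and

$$\|(K^TK)^{-1}K^T\|\le\kappa\cdot\tfrac{16}7\cdot\tfrac54<3\kappa .$$

Let $D_r$ and $D_c$ be the matrices $\operatorname{diag}(I,sI,\dots,s^{L-1}I)$ conforming to the row and column blocks. Since $D_rAV=KD_c$, we have

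$$x(t)=VD_c^{-1}(K^TK)^{-1}K^TD_rb .$$

So there is no pole in the disc. On its boundary, $\|x(t)\|\le3\kappa(5\kappa)^{L-1}\|b\|$. The maximum principle completes the proof. □

## 3. Improvement Schemes for Several Levels

We begin with a scheme that needs one factorization.

**Algorithm 3.1**

Set $t_0=\mu^{-2/(L-1)}$, $w_\ell^2=t_0^{\ell-1}$, $x^{(0)}=0$, and $r_\ell^{(k)}=0$ for $k\le0$.

For $k=1,2,\dots$

- (a) Form $f_\ell=b_\ell+\sum_{i=1}^{\ell-1}(-1)^i\binom{\ell-1}{i}r_\ell^{(k-i)}$ for each ℓ.
- (b) Let $x^{(k)}$ minimize $\sum_\ell w_\ell^2\|A_\ell x-f_\ell\|^2$.
- (c) Set $r_\ell^{(k)}=b_\ell-A_\ell x^{(k)}$.

For $L=2$ the iterates are those of Algorithm 4.2 in [12]. For $L=3$ this is a form of Rockafellar's proximal method of multipliers [9].

**Theorem 3.1**

The vector $x^{(k)}$ is the value at $t=0$ of the Taylor polynomial of degree $k-1$ of $x(t)$ about $t_0$. If $A$ satisfies (1.2) and $50\kappa^2t_0\le1$, then

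$$\|x^{(k)}-x_{LEX}\|\le(5\kappa)^L(50\kappa^2t_0)^k\|b\|\qquad(k\ge0).$$

**Proof**

The normal equations for (b) are

$$\sum_\ell t_0^{\ell-1}A_\ell^T\sum_{i=0}^{\ell-1}(-1)^i\binom{\ell-1}ir_\ell^{(k-i)}=0 .$$

In terms of the formal series $X(z)=(1-z)\sum_{k\ge1}x^{(k)}z^{k-1}$, they say that

$$\sum_\ell[t_0(1-z)]^{\ell-1}A_\ell^T\big(b_\ell-A_\ell X(z)\big)=0 .$$

Hence $X(z)=x(t_0(1-z))$, which is the first assertion. Cauchy's formula for the Taylor remainder gives

$$x(0)-x^{(k)}=\frac1{2\pi i}\oint_{|t|=1/(25\kappa^2)}x(t)\Big(\frac{t_0}{t_0-t}\Big)^k\frac{dt}t .$$

On the contour $|t_0-t|\ge1/(50\kappa^2)$, and the bound follows from Theorem 2.1. □

With several factorizations we can concentrate the available weight on a few levels at a time. We call $2,\dots,L-1$ the *middle levels*.

**Algorithm 3.2**

Choose a partition $q_1+\dots+q_d=L-2$ and step counts $k_1,\dots,k_d$.

For $i=1,\dots,d$, with $j=1+q_1+\dots+q_{i-1}$:

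- (a) Merge levels $1,\dots,j$ into one level. If $i>1$, replace its right-hand side by $A_{[j]}\tilde x_{i-1}$.
- (b) Keep the next $q_i$ levels separate, and merge all remaining levels into one.
- (c) Apply $k_i$ steps of Algorithm 3.1 to this problem with $q_i+2$ levels. Call the result $\tilde x_i$.

Output $\tilde x_d$.

**Theorem 3.2**

For $L\ge3$ and $\kappa,\mu\ge1$, the upper bound in (1.5) holds.

**Proof**

Put $M=(5\kappa)^L$. If $\Gamma<\ln50$, the output $0$ suffices by Theorem 2.1. Otherwise take a maximizing partition in (1.4) and set $k_i=\lfloor k\Gamma/\Gamma_{q_i}\rfloor$. Then $\sum k_i\le k$.

Suppose first that every stage is solved exactly, with results $x_i^*$. By induction, the first merged level of stage $i$ has solution set $S_j$, and so $x_i^*\in S_{j+q_i}$. In the last stage the final merged level is level $L$ alone. Thus $x_d^*=x_{LEX}$.

Merging levels preserves the conditions on $A$ in (1.2). Since $\Gamma_{q_i}\ge\Gamma\ge\ln50$, Theorem 3.1 applies in every stage. Put $\eta=\max_i(50e^{-\Gamma_{q_i}})^{k_i}\le1$ and $\tilde x_0=x_0^*=0$. Theorems 2.1 and 3.1 give

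$$\|\tilde x_i\|\le2M(1+\|\tilde x_{i-1}\|),\qquad \|\tilde x_i-x_i^*\|\le M\|\tilde x_{i-1}-x_{i-1}^*\|+M\eta(1+\|\tilde x_{i-1}\|).$$

Therefore $\|\tilde x_d-x_{LEX}\|\le C\eta$, with $C$ depending only on $L$ and κ. Finally, $e^{\Gamma_{q_i}}\le\mu$ implies $\eta\le\mu\,50^ke^{-k\Gamma}$. □

When the weight is too small for Theorem 3.1, we sum the Taylor series after a change of variable. This is a classical device; see [8].

**Theorem 3.3**

If $L\ge3$, $\nu\ge L-2$ and $1\le\mu\le\kappa^2$, then

$$E_k\le C'\exp\Big(-\frac{k\mu}{122(L-2)\kappa^2}\Big),$$

where $C'$ depends only on $L$, κ and μ.

**Proof**

First let $L=3$, so that $t_0=1/\mu$. Let $H(t)$ be the coefficient matrix in (2.1). For $\operatorname{Re}t>0$ and every complex vector $u$,

$$\operatorname{Re}\,\big(u^*H(t)u/t\big)\ge\min(\operatorname{Re}t^{-1},\,1,\,\operatorname{Re}t)\,\|u\|^2/\kappa^2 .$$

Put $\delta=1/(50\kappa^2)$ and $\Omega=\{\operatorname{Re}t>0\}\cup\{|t|<2\delta\}$. By this inequality and Theorem 2.1, $x(t)$ is analytic in Ω. On each compact subset of Ω, its norm is at most a constant times $\|b\|$, uniformly over matrices satisfying (1.2).

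The function

$$\psi(\zeta)=\zeta+\delta\,\frac{\zeta-\delta}{\zeta+\delta}$$

maps the right half-plane into Ω. Indeed, $\operatorname{Re}\psi>0$ there if $|\zeta|\ge\delta$, and $|\psi|<2\delta$ otherwise. It vanishes at $\zeta_*=(\sqrt2-1)\delta$, and it equals $t_0$ at some $\zeta_0\in(\delta,t_0)$. Hence

$$Y(z)=x\Big(\psi\Big(\zeta_0\frac{1-z}{1+z}\Big)\Big)$$

is analytic for $|z|<1$. It equals $x_{LEX}$ at

$$z_*=\frac{\zeta_0-\zeta_*}{\zeta_0+\zeta_*}\le e^{-2\zeta_*/\zeta_0}\le e^{-\mu/(61\kappa^2)}.$$

The first $k$ Taylor coefficients of $Y$ are known linear combinations of the first $k$ Taylor coefficients of $x$ at $t_0$. By Theorem 3.1 they can be formed from $x^{(1)},\dots,x^{(k)}$. Cauchy's estimate on $|z|=\sqrt{z_*}$ shows that the corresponding partial sum at $z_*$ has error $O(z_*^{k/2}\|b\|)$, with a constant depending only on κ and μ.

For general $L$, use this procedure in Algorithm 3.2 with every $q_i=1$ and $k_i=\lfloor k/(L-2)\rfloor$. The errors propagate as in the proof of Theorem 3.2. □

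## 4. A Difficult Family of Problems

In this section $L\ge3$, $\kappa\ge\sqrt{L+1}$ and $\tau=\sqrt{L+1}/\kappa\le1$. For a middle level ℓ and a parameter $0<\sigma\le1$, consider the following problem in the unknowns $u_1,\dots,u_{\ell-1},v$:

$$\begin{array}{ll}\text{level }j<\ell:&\tau u_j\approx0,\\ \text{level }\ell:&u_1+\dots+u_{\ell-1}+\sigma v\approx0,\qquad\tau v\approx1,\\ \text{level }j>\ell:&v\approx0.\end{array}\tag{4.1}$$

Write $a=\sigma^2$. The solution is $u=0$, $v=\tau/(a+\tau^2)$. The squared norm of the matrix is at most $\tau^2+(\ell-1+a)+(L-\ell)\le L+1$. Because of the rows containing τ, the nonzero singular values of every leading set of levels are at least τ. After division by $\sqrt{L+1}$, the matrix therefore satisfies (1.2).

As a function of $a$, the solution has a pole at $-\tau^2$. A weighted solve puts its pole at $-\tau^2P$ instead, where

$$P=(1+\alpha)(1+\beta),\qquad\alpha=\frac1{\tau^2}\sum_{j<\ell}\frac{w_\ell^2}{w_j^2},\qquad\beta=\frac1{\tau^2}\sum_{j>\ell}\frac{w_j^2}{w_\ell^2}.\tag{4.2}$$

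The terms α and β cannot cancel. The pole is nearly right only if $w_\ell$ is well separated from the weights on both sides in the same solve. For a product step we set $P=\infty$.

**Lemma 4.1**

Let $G_j$ be the normal matrix of level $j$ in (4.1). Put $G_0=I$, $H=\sum_{j\ge1}w_j^2G_j$ and $D=\operatorname{diag}(\sigma,\dots,\sigma,1)$. For $j=0,\dots,L$, the entries of

$$D^{-1}G_jD\qquad\text{and}\qquad\Big(1+\frac a{\tau^2P}\Big)D^{-1}H^{-1}G_jD$$

are polynomials in $a$ of degree at most one.

**Proof**

In each $D^{-1}G_jD$, only the last row depends on $a$, and that row is affine in $a$. By Cramer's rule, each entry of $D^{-1}H^{-1}G_jD$ is an affine function divided by $\det H$.

The leading block of $H$ is $\tau^2\operatorname{diag}(w_1^2,\dots,w_{\ell-1}^2)+w_\ell^2\mathbf 1\mathbf 1^T$, which does not depend on $a$. By the Sherman–Morrison formula, its Schur complement is

$$w_\ell^2\Big(a-\frac{a\alpha}{1+\alpha}+\tau^2(1+\beta)\Big)=\frac{w_\ell^2}{1+\alpha}\,(a+\tau^2P).$$

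So $\det H$ is a positive constant times $a+\tau^2P$. □

We measure the worth of a pole by the number $\gamma(P)>0$ defined by

$$\sinh^2\frac{\gamma(P)}2=\tau^2+\frac{1+\tau^2}{P-1}\qquad(1<P\le\infty).\tag{4.3}$$

The next proof is the usual Blaschke product argument for approximation with prescribed poles [14].

**Lemma 4.2**

Given τ, $k$ and $P_*>1$, there is an integer $N$ with the following property. Let $a_m=\sin^2\frac{(2m-1)\pi}{2N}$ for $m=1,\dots,N$. For all $P_1,\dots,P_k\in[P_*,\infty]$ and all real polynomials $p$ of degree at most $k$, the function

$$e(a)=\frac\tau{a+\tau^2}-\frac{p(a)}{\Pi(a)},\qquad\Pi(a)=\prod_{i=1}^k\Big(1+\frac a{\tau^2P_i}\Big),$$

satisfies

$$\Big(\frac1N\sum_me(a_m)^2\Big)^{1/2}\ge\frac1{10}\exp\Big(-\sum_i\gamma(P_i)\Big).$$

**Proof**

Put $a(z)=(2-z-1/z)/4$, so that $a(e^{i\phi})=\sin^2(\phi/2)$. Set $P_0=1$, and for $i=0,\dots,k$ define

$$s_i=\Big(1+\frac1{\tau^2P_i}\Big)^{-1/2},\qquad z_i=\frac{1-s_i}{1+s_i}.$$

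Then $z_i$ is the unique point of the unit disc at which $a(z)=-\tau^2P_i$. In particular, $z_i=0$ if $P_i=\infty$. Let

$$B(z)=\prod_{i=1}^k\frac{z-z_i}{1-z_iz}.$$

Since $\deg p\le k$, the only singularity of $e(a(z))B(z)$ in the closed disc is a simple pole at $z_0$. Its residue is

$$\frac{\tau B(z_0)}{a'(z_0)}=\frac{z_0}{\sqrt{1+\tau^2}}\prod_{i=1}^k\frac{s_i-s_0}{s_i+s_0}.$$

The first factor is at least $(3-2\sqrt2)/\sqrt2>0.12$. Also, $s_0^2/(s_i^2-s_0^2)$ equals the right side of (4.3) at $P_i$. Thus $s_0/s_i=\tanh(\gamma(P_i)/2)$, and the product equals $\exp(-\sum\gamma(P_i))$. Since $|B|=1$ on the unit circle, the residue theorem and the Cauchy–Schwarz inequality give

$$\Big(\frac1{2\pi}\int_0^{2\pi}e\big(\sin^2\tfrac\phi2\big)^2d\phi\Big)^{1/2}\ge0.12\exp\Big(-\sum_i\gamma(P_i)\Big).\tag{4.4}$$

It remains to discretize. The minimum over $p$ of the square of the left side is a ratio of Gram determinants. The denominator is positive because the functions $a^j/\Pi(a)$, $0\le j\le k$, are independent. All entries are continuous in $(1/P_1,\dots,1/P_k)$, which ranges over a compact set, and their midpoint sums converge uniformly on that set. Hence the discrete minimum converges uniformly to the continuous one. The right side of (4.4) is bounded away from zero on the same set, so a sufficiently large $N$ works. □

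**Theorem 4.3**

For every $k$-step method there is a problem satisfying (1.2) on which

$$\|x-x_{LEX}\|\ge\frac1{10}\exp\Big(-\sum_{i=1}^k\gamma(P_{i\ell})\Big)\qquad(\ell=2,\dots,L-1).$$

Here $P_{i\ell}$ is the value of $P$ for level ℓ and the $i$-th step that the method takes on this problem.

**Proof**

Every $P$ in (4.2) is at least $P_*=1+\mu^{-2}$. Take $N$ from Lemma 4.2. Form the direct sum of the problems (4.1) over all middle levels ℓ and all $\sigma=\sqrt{a_m}$. Divide the matrix by $\sqrt{L+1}$ and the right-hand side by $\sqrt{N(L-2)}$. Call the resulting blocks $\hat A_j\in R^{m_j\times\hat n}$ and $\hat b_j$, and call the solution $\hat x$.

The problem presented to the method has levels

$$U_j\hat A_jZ^Tx\approx U_j\hat b_j ,$$

with the equations $(I-ZZ^T)x\approx0$ appended to level $L$. Here $U_j\in R^{(m_j+k)\times m_j}$ and $Z\in R^{(\hat n+2k+1)\times\hat n}$ have orthonormal columns. For any such isometries, the problem satisfies (1.2) and has solution $Z\hat x$.

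We define the isometries as the method runs. At any time $Z$ is fixed on a subspace $\mathcal K$, initially zero, and $U_j$ is fixed on $\mathcal K_j=\operatorname{span}(\hat b_j)+\hat A_j\mathcal K$. Whenever an isometry is extended, directions orthogonal to its old domain are sent to directions orthogonal both to its old image and to all vectors so far submitted in that space.

There is always room to do this. In the target space of $U_j$ the method submits at most $k$ vectors $f_j$. In the target space of $Z$ it submits at most $2k+1$ vectors: the vectors $g$, the parts $f_0$ of $f_L$ that belong to the appended equations, and its output $x$.

Consider one step. By the extension rule, $U_j^Tf_j$ lies in $\mathcal K_j$, and $Z^Tg$ and $Z^Tf_0$ lie in $\mathcal K$. These vectors do not depend on later choices. The answer to the step is $y=Z\hat y+y_0$. Here $\hat y$ is the answer (1.3) for the blocks $\hat A_j$ and the vectors $Z^Tg$, $U_j^Tf_j$. The vector $y_0$ is a combination of $(I-ZZ^T)g$ and $(I-ZZ^T)f_0$, so it is already determined. Add $\hat y$ to $\mathcal K$ and extend the isometries. This determines $y$ and $Ay$.

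After the output $x$ is submitted, complete the isometries by the same rule. All answers are correct for the completed problem, and $Z^Tx\in\mathcal K$. Therefore

$$\|x-Z\hat x\|\ge\|Z^Tx-\hat x\|\ge\operatorname{dist}(\hat x,\mathcal K).$$

Now fix ℓ. Each new $\hat y$ is obtained from a vector

$$\xi_0+\sum_j\hat A_j^T\hat A_j\xi_j+\sum_jc_j\hat A_j^T\hat b_j,\qquad\xi_j\in\mathcal K,\quad c_j\in R,$$

by applying either the identity or the inverse of the weighted normal matrix. On the summands belonging to ℓ, the last sum is a multiple of the last coordinate vector, and the multiple does not depend on $m$.

By Lemma 4.1 and induction, every member of the final $\mathcal K$ has the form $D\,\mathbf p(a_m)/\Pi(a_m)$ on these summands. Here $\mathbf p$ is a vector polynomial of degree at most $k$, and Π is formed from $P_{1\ell},\dots,P_{k\ell}$. The $v$-components of $\hat x$ on the same summands are $c\,\tau/(a_m+\tau^2)$, where $c^2=(L+1)/(N(L-2))>1/N$. Lemma 4.2 gives the result. □

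## 5. Lower Bounds

By Theorem 4.3, a method must make progress on every middle level. We now bound the progress that a given range of weights can buy.

For a weight vector, define the separation of a middle level ℓ and the gap at a *cut* $j=1,\dots,L-1$ by

$$\rho_\ell=\min\Big(\min_{j<\ell}\frac{w_j}{w_\ell},\ \min_{j>\ell}\frac{w_\ell}{w_j}\Big),\qquad \lambda_j=\frac{\min_{i\le j}w_i}{\max_{i>j}w_i}.$$

The weights need not be monotone. However, if $\rho_\ell\ge1$, then $\rho_\ell=\min(\lambda_{\ell-1},\lambda_\ell)$. Also, the intervals $(\max_{i>j}w_i,\ \min_{i\le j}w_i)$ belonging to cuts with $\lambda_j>1$ are disjoint. Hence

$$\prod_j\max(1,\lambda_j)\le\mu .\tag{5.1}$$

In (4.2) we have $\max(\alpha,\beta)\ge(\tau\rho_\ell)^{-2}$ and $\alpha\beta\ge\tau^{-4}\mu^{-2}$. Since $P-1=\alpha+\beta+\alpha\beta$, it follows from (4.3) that

$$\sinh^2\frac{\gamma(P)}2\le\tau^2+2\tau^2\min(\rho_\ell^2,\ \tau^2\mu^2).\tag{5.2}$$

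This also holds for a product step if we set $\rho_\ell=0$.

For step $i$, put $h_{ij}=2\ln\max(1,\lambda_j/\kappa)$ if the step is a solve, and $h_{ij}=0$ if it is a product.

**Lemma 5.1**

If $k$ steps use at most ν distinct weight vectors, then

$$W:=\min_{2\le\ell\le L-1}\ \sum_{i=1}^k\min(h_{i,\ell-1},h_{i\ell})\ \le\ k\Gamma .$$

**Proof**

The argument uses the standard duality for covering by intervals. Assume $W>0$. Let $p_i$ be the number of cuts with $h_{ij}>0$, and ignore steps with $p_i=0$. By (5.1),

$$0<\sum_jh_{ij}\le T_i:=2\ln\mu-2p_i\ln\kappa .$$

For each step $i$ and each $t>0$, split $\{j:h_{ij}>t\}$ into maximal runs of consecutive cuts. We say that a run $\{c-1,\dots,c'\}$ *covers* the levels $c,\dots,c'$. Its *price* is its number of cuts divided by $T_i$.

Let $F(\ell)$ be the least total price of a collection of runs, taken from any $i$ and $t$, that covers the levels $2,\dots,\ell$. Put $F(1)=0$. The function $F$ is nondecreasing, and it is finite because $W>0$. A run covering $c,\dots,c'$ has price at least $F(c')-F(c-1)$. Consequently,

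$$1\ \ge\ \frac1{T_i}\int_0^\infty\#\{j:h_{ij}>t\}\,dt\ \ge\ \sum_{\ell=2}^{L-1}\big(F(\ell)-F(\ell-1)\big)\min(h_{i,\ell-1},h_{i\ell}).$$

Summing over $i$ gives $k\ge W\,F(L-1)$.

Take a cheapest cover of all the middle levels, and assign each level to one run that covers it. Group the levels by the weight vector from which their runs came. There are at most ν nonempty groups.

Suppose that a group has $q$ levels and belongs to the weight vector of step $i$. These levels adjoin at least $q+1$ distinct cuts, all of which lie in the group's runs. So $p_i\ge q+1$, and $0<T_i\le(q+1)\Gamma_q$. The group's runs therefore cost at least $(q+1)/T_i\ge1/\Gamma_q$.

The group sizes thus form an admissible partition in (1.4), and $F(L-1)\ge1/\Gamma$. □

**Theorem 5.2**

For $L\ge3$ and $\kappa\ge\sqrt{L+1}$, the lower bound in (1.5) holds.

**Proof**

Since $e^\gamma\le2+4\sinh^2(\gamma/2)$, inequality (5.2) gives

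$$e^{\gamma(P_{i\ell})}\le6+8(L+1)\frac{\rho_\ell^2}{\kappa^2}\le13L\max\Big(1,\frac{\rho_\ell^2}{\kappa^2}\Big)\le13L\,e^{\min(h_{i,\ell-1},\,h_{i\ell})}.$$

Apply Theorem 4.3 at a level that attains the minimum in Lemma 5.1. □

When $\Gamma=0$, Theorem 5.2 says only that the gain per step is bounded. The next result shows that convergence becomes slow as the weight falls below the threshold.

**Theorem 5.3**

Let $L\ge3$.

(a) If $\kappa\ge\sqrt{L+1}$ and $q=\lceil(L-2)/\nu\rceil$, then

$$E_k\ge\frac1{10}\exp\Big(-\frac{4\sqrt L\,\mu^{1/(q+1)}}{\kappa}\,k\Big).$$

(b) If $2\le\kappa\le\mu$, then for every ν,

$$E_k\ge\frac1{10}\exp\Big(-\frac{12\mu}{\kappa^2}\,k\Big).$$

**Proof**

(a) Put $\lambda=\mu^{1/(q+1)}$. If one weight vector had $\rho_\ell>\lambda$ at $q$ middle levels, then $q+1$ of its gaps would exceed λ, contrary to (5.1). Since $\nu(q-1)<L-2$, some middle level has $\rho_\ell\le\lambda$ in every step. At that level (5.2) gives

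$$\gamma\le2\sinh(\gamma/2)\le2\sqrt3\,\tau\lambda\le4\sqrt L\,\lambda/\kappa .$$

Now use Theorem 4.3.

(b) We may append zero blocks to a three-level problem, so it is enough to treat $L=3$. Then $\tau=2/\kappa$ and $\tau\mu\ge2$. By (5.2),

$$\gamma\le2\tau\sqrt{1+2\tau^2\mu^2}\le3\tau^2\mu=12\mu/\kappa^2 .$$

Again use Theorem 4.3. □

Theorems 3.3 and 5.3(b) together show that, for fixed $L\ge3$, $\nu\ge L-2$ and $2\le\kappa\le\mu\le\kappa^2$, the optimal asymptotic cost is of order $\kappa^2/\mu$ steps per digit.

## 6. An Example and Some Remarks

Fix $L=8$, put $\kappa=\mu^\theta$ with $\theta>0$, and allow any number of factorizations. By (1.5), the best convergence factor for large μ is $\mu^{-\omega}$ up to constant factors, where $\omega=\Gamma/\ln\mu$. Since $1/\Gamma_q$ is convex in $q$ where it is positive, only partitions into nearly equal parts need be compared. Table 1 gives the result.

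| Range of θ | Best partition | Factorizations | ω |
|---|---|---|---|
| $0<\theta\le1/28$ | 6 | 1 | $2/7-2\theta$ |
| $1/28\le\theta\le1/12$ | 3+3 | 2 | $1/4-\theta$ |
| $1/12\le\theta\le1/6$ | 2+2+2 | 3 | $2/9-2\theta/3$ |
| $1/6\le\theta<1/2$ | 1+1+1+1+1+1 | 6 | $1/6-\theta/3$ |
| $\theta\ge1/2$ | none | – | $0$ |

Table 1.

One factorization attains the best exponent when the conditioning is mild. For $1/28<\theta<1/2$, every method restricted to one factorization has a strictly worse exponent.

The change from two levels to three is already severe. With $\mu=10\kappa$, Van Loan's iteration asymptotically gains at least two digits per solve. With the same weight and a third level, Theorem 5.3(b) shows that every method asymptotically needs at least $\kappa/70$ steps per digit in the worst case.

The rule of thumb in [12] is $\mu=(\text{machep})^{-1/2}$. It accommodates κ up to about $(\text{machep})^{-1/2}$ when $L=2$. For $L\ge3$, up to constants depending on $L$, the range of rapid convergence shrinks to $\kappa\lesssim(\text{machep})^{-1/4}$. With one factorization it shrinks to $\kappa\lesssim(\text{machep})^{-1/(2L-2)}$.

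We close with the limits of the analysis. Rounding errors enter only as the reason for bounding μ, and we make no claim about the floating point behavior of Algorithms 3.1 and 3.2. The dimension of the difficult problems grows with $k$. The lower bounds do not apply to direct methods that inspect the entries of $A$ or of its factors. We have not treated randomized methods, or weights that vary among the rows of one level. The correct order of the cost for $\mu<\kappa$ is also left open here.
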